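# Enumerating 2-SAT Solutions with Delay $n^\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $\varepsilon>0$, the solutions of a 2-satisfiability instance on $n$ variables can be enumerated deterministically with worst-case delay $O(n^\varepsilon)$, using polynomial preprocessing time and polynomial space. Equivalent literals are merged, and each solution is given by the at most three bits in which it differs from the preceding one. With $n^{O(\log^2 n)}$ preprocessing time and space, the delay becomes polylogarithmic. The main tool is a new data structure for inner products of short vectors. The results apply to the independent sets of an arbitrary graph, and to the stable roommates problem, where the delay is $O(w^\varepsilon)$ for $w$ people if the matchings are represented implicitly.

**Key Words.** 2-Satisfiability, Enumeration, Independent sets, Stable matching, Thin matrix products.

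## 1. Introduction.

Feder [8] showed that the solutions of a 2-SAT instance can be enumerated, after linear preprocessing, with delay proportional to the maximum degree of the instance. On $n$ variables this is $O(n)$. His algorithm changes at most three bits from one solution to the next, and he closed his paper by suggesting that a faster algorithm might therefore exist. The difficulty is that a change in one variable can enable or disable changes in almost all the others.

Progress has been confined to special cases. For the ideals of a partial order, which correspond to bipartite instances and to stable marriages, Brenner and Fink recently obtained constant amortized time (see [5, Section 1.3]). For the independent sets of a graph, which correspond to monotone instances, Kurita *et al.* [12] obtain amortized time proportional to the clique number. This is $O(n)$ in general, as is the bound of Cardinal *et al.* [5]. We know of no earlier bound of the form $O(n^{1-\delta})$ per solution after polynomial preprocessing, even in the amortized sense and even for independent sets.

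This paper shows that the exponent of the delay can be made arbitrarily small. For every fixed $\varepsilon>0$, we enumerate the solutions of any 2-SAT instance with worst-case delay $O(n^\varepsilon)$. The algorithm is deterministic, uses polynomial preprocessing time and space, and produces its output in the same form as Feder's. The degree of the polynomial grows quickly as $\varepsilon$ decreases, and the algorithm is not meant to be practical. A simpler variant has polylogarithmic delay, with $n^{O(\log^2 n)}$ preprocessing time and space. For stable roommates instances with $w$ people, the $O(w)$ delay of [8] becomes $O(w^\varepsilon)$ after polynomial preprocessing. Here the current matching is kept in a form from which any one partner can be read in $O(\log w)$ time.

The central step concerns cliques. Once the constant $k$ is large enough in terms of $\varepsilon$, we obtain the $(k+1)$-cliques of a graph from its $k$-cliques in $O(n^\varepsilon)$ time per clique read or written. Listing cliques from smaller cliques was studied by Dalirrooyfard *et al.* [6], using fast matrix multiplication. We first dispose of the cliques that are cheap to extend directly. The rest can be arranged as positions in a collection of matrices that are not too sparse, and extending them amounts to computing inner products at those positions.

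Alman and Vassilevska Williams [1] discovered that inner products between two lists of $N$ short vectors can be queried quickly after polynomially less than $N^2$ preprocessing. Karingula and Lovett [11] gave a simpler treatment of the off-line problem. For vectors of length $n$ and $N=n^\rho$, the bound in [11] is useful when the queried pairs have density at least $n^{-O(\log\rho)}$. Our matrices are only guaranteed density $n^{-O(\rho/\log\rho)}$. We give a data structure with query time $O(n^\varepsilon)$ whose preprocessing saves a factor $n^{\Omega(\varepsilon\rho/(\log\log\rho)^2)}$, for all sufficiently large fixed $\rho$. It keeps the recursion on shared and private products from [1] and [11]. The multiplication rule is new: it combines matching vectors, of the kind used by Dvir *et al.* [7] for locally decodable codes, with an arithmetic Kakeya construction of Green and Ruzsa [9].

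Section 2 contains definitions and the correspondence between solutions and cliques. Section 3 gives the inner-product data structure, and Section 4 uses it to compute intersections of many sets. Sections 5 and 6 give the algorithms for cliques and for 2-SAT. Section 7 describes applications, and Section 8 lists some open questions.

## 2. Solutions, Cliques, and Thick Sets.

We use a random-access machine whose words are long enough to address the memory in use. For the polynomial-space results they have $O(\log n)$ bits. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$ with $n\ge2$. The notation $\tilde O$ hides factors polynomial in $\log n$. Implied constants may depend on the fixed number $0<\varepsilon<1$.

We recall the setting of [8, Section 8]. In linear time we can test whether the instance is satisfiable, and replace each strong component of its implication graph by a single literal. We say that the instance is then in *acyclic form*. Some such step is needed for sublinear delay, since the two solutions of $x_1=\dots=x_n$ differ everywhere. After complementing and renumbering variables, the all-zero assignment is a solution, and each clause is either $x_j\to x_i$ with $i<j$, or $\overline{x_i}\vee\overline{x_j}$. In the second case we call $\{i,j\}$ a *forbidden pair*, allowing $i=j$.

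Write $i\preceq j$ if $i=j$ or a chain of clauses of the first kind leads from $x_j$ to $x_i$. Let ${\downarrow}y$ be the set of elements that are $\preceq$ some element of $y$. We identify an assignment with its set of true variables. The solutions are then the sets $x={\downarrow}x$ that contain no forbidden pair.

The *index* of a solution is its numerically largest element, or 0 if it is empty. Removing this element from a nonempty solution gives another solution, its *parent*. This defines the *solution tree*, which has depth at most $n$. Consider a depth-first traversal that reports nodes of even depth on arrival, and nodes of odd depth on final departure. It makes at most three moves between consecutive reports [8]. Our algorithm performs such a traversal. It outputs each solution after the first by naming the bits that have changed. The *delay* is the largest time between two consecutive outputs, or between the last output and termination.

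For a solution $x$ of index $i$, and for $i\le l\le n$, let $\tau(x,l)$ be the set of solutions $x'\subseteq[l]$ with $x'\cap[i]=x$. This set is a subtree rooted at $x$. We have $\tau(x,i)=\{x\}$, while $\tau(x,n)$ consists of all descendants of $x$, including $x$. The parent map sends $\tau(x,l+1)\setminus\tau(x,l)$ injectively into $\tau(x,l)$, so
$$|\tau(x,l+1)|\le 2|\tau(x,l)|. \tag{1}$$

The next lemma uses the familiar description of an ideal by its maximal elements (see, e.g., [3]). Cliques need not be maximal, and the empty set counts as a clique.

LEMMA 2.1. *Given $x$ and $l$, one can construct in $O(n^4)$ time a graph $H$ on a subset of $[n]$ whose cliques correspond bijectively to the nodes of $\tau(x,l)$. Given the list of these cliques, the tree $\tau(x,l)$ can be built in $O(n^4)+s\log^{O(1)}(ns)$ time, where $s=|\tau(x,l)|$. Each edge is labeled by the variable that it changes.*

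PROOF. The vertices of $H$ are those $j$ with $i<j\le l$ for which $x\cup{\downarrow}\{j\}\in\tau(x,l)$. Two vertices $j,j'$ are adjacent if they are incomparable and $x\cup{\downarrow}\{j,j'\}$ is a solution.

If $y$ is a clique, then $x\cup{\downarrow}y$ belongs to $\tau(x,l)$, because a forbidden pair in this set would already arise from at most two elements of $y$. Conversely, if $x'\in\tau(x,l)$, then the maximal elements of $x'\setminus x$ form a clique. These two maps are inverse to each other. Since every subset of a clique is a clique, all cliques have at most $\log s$ elements.

For each vertex $u$, compute the set $C(u)$ of maximal elements of ${\downarrow}\{u\}\setminus(x\cup\{u\})$. It is the clique of the parent of $x\cup{\downarrow}\{u\}$, so $|C(u)|\le\log s$. Now let $u$ be the numerically largest element of a nonempty clique $y$. The parent of $x\cup{\downarrow}y$ is obtained by removing $u$. Its clique consists of $y\setminus\{u\}$ and those elements of $C(u)$ that lie below no element of $y\setminus\{u\}$. We compute this clique with $O(\log^2 s)$ comparisons and locate it in the sorted list of cliques. □

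Let $\Gamma(u)\subseteq[n]$ be the neighborhood of $u$ in a graph given by its adjacency matrix. For a tuple $y\in[n]^k$, put $\Gamma(y)=\bigcap_i\Gamma(y_i)$. The length $k$ will always be at most polylogarithmic in $n$.

Let $Y\subseteq[n]^k$, and let $Z$ be a set of positions. The *$Z$-fiber* of $y\in Y$ is the set of tuples of $Y$ that agree with $y$ outside $Z$. We denote its size by $f_Z(y)$. The $Z$-fibers partition $Y$ and can be found by sorting. We call $Y$ *$(g,\Delta)$-thick* if $k\ge g$ and $f_{\{i\}}(y)\ge\Delta$ for all $y\in Y$ and $i\in[g]$. In that case
$$\Delta^{|Z|}\le f_Z(y)\le n^{|Z|}\qquad\text{for all } Z\subseteq[g]. \tag{2}$$
The lower bound follows by induction: for $i\in Z$, the members of the $\{i\}$-fiber of $y$ have disjoint $(Z\setminus\{i\})$-fibers.

Fix a balanced binary tree with leaves $1,\dots,n$. The set of leaves below a node is called a *range*, and there are fewer than $2n$ ranges. A *counting structure* for $Y$ returns $|\Gamma(y)\cap I|$ when given $y\in Y$ and a range $I$. A pair $(g,\Delta)$, possibly depending on $n$, is *admissible* if for every $(g,\Delta)$-thick set $Y$ a counting structure with query time $\tilde O(\Delta)$ can be built in $\tilde O(|Y|)$ time. The next two sections provide admissible pairs.

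## 3. Inner Products when the Dimension Is Small.

We are given two lists of $N\ge n^\rho$ vectors in $\{0,1\}^n$. We wish to answer queries for the inner product of a vector from the first list with a vector from the second. Here $\rho\ge 2^{C/\varepsilon}$ is fixed, where $C$ is a sufficiently large absolute constant. Constants in time bounds may depend on $\rho$. The remaining notation is local to this section.

Let $\lambda=\lceil\log\rho\rceil$ and $h=2^\lambda$. Let $Q$ be the product of the first $12\lambda$ odd primes, and let $q=\log Q$. Then $12\lambda\le q=O(\lambda\log\lambda)$, with an absolute constant. Let $d$ be the largest even integer not exceeding $\rho\lambda/(8q)$, and put $M=h^{d/2}Q^{d+1}$. Since $\rho$ is large,
$$2\le d\le h,\qquad d\ge\frac{\rho\lambda}{16q},\qquad h^d\ge Q^2,\qquad \log M\le 2dq\le\frac{\rho\lambda}{4}. \tag{3}$$
None of these numbers depends on $n$.

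We compute in a prime field $F$ with $|F|>n$ and $|F|\equiv1\pmod Q$. By the prime number theorem for the fixed modulus $Q$, we can take $|F|=O(n)$. This field, and an element $\omega\in F$ of order $Q$, can be found by exhaustive search in $O(n^2)$ time. The inner products that we want are at most $n$, so they are determined by their values in $F$.

The first lemma adapts the quadratic construction of Green and Ruzsa [9, Section 5].

LEMMA 3.1. *Let $B=\{z+\beta z^2: z\in\mathbb Z_Q,\ 1\le\beta\le h^3\}$ and $A=\mathbb Z_Q\setminus B$. Then $|B|\le|A|/h$.*

PROOF. Fix $\beta$. Modulo an odd prime $p$ that does not divide $\beta$, the polynomial $z+\beta z^2$ takes $(p+1)/2\le 2p/3$ values. Fewer than $2\lambda$ odd primes divide $\beta$, since $3^{2\lambda}>h^3$. By the Chinese remainder theorem, the polynomial takes at most $(2/3)^{10\lambda}Q\le Q/h^5$ values modulo $Q$. Summing over $\beta$ gives $|B|\le Q/h^2$. Hence $|A|\ge Q/2$, and $|B|/|A|\le 2/h^2\le1/h$. □

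We now give the multiplication rule. It has $M^2$ *private labels*, one for each pair $(i,j)\in[M]^2$, and only $M^2Q^2/h^d$ *shared labels*.

LEMMA 3.2. *One can assign to each pair $(i,j)$ a set $\Lambda(i,j)$, consisting of its private label and $Q^2$ shared labels, so that the following holds. For every $D\ge1$ and every label $\mu$, there are linear maps $L_\mu,R_\mu$, computable in $O(D)$ time, that take a list of $M$ vectors of $F^D$ to a single vector. For all lists $\xi,\eta$ and all $i,j$,*
$$\langle\xi_i,\eta_j\rangle=\sum_{\mu\in\Lambda(i,j)}\langle L_\mu\xi,R_\mu\eta\rangle .$$
*The common length of $L_\mu\xi$ and $R_\mu\eta$ is at most $D$ if $\mu$ is shared, and at most $D/h^2+Q^2$ if $\mu$ is private.*

PROOF. Let $G=\mathbb Z_Q^{d+2}$. Write $p_0$ for the first coordinate of $p\in G$, and let $G_0=\{p:p_0=0\}$. For $v\in[h]^d$ define
$$w_v=(1,\ v,\ \|v\|^2),\qquad u_v=(\|v\|^2,\ -2v,\ 1),$$
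so that $u_{v'}\cdot w_v=\|v-v'\|^2$. For $z\in A$ define the linear form
$$\varphi_{v,z}(p)=z\,p_0+z^2\,(u_v\cdot p)$$
on $G$. If $v'\ne v$, then $1\le\|v-v'\|^2\le dh^2\le h^3$. Therefore
$$\varphi_{v,z}(w_v)=z\in A,\qquad \varphi_{v',z}(w_v)\in B\quad\text{for } v'\ne v. \tag{4}$$
Let $\pi_v(p)=p-p_0w_v$ be the projection onto $G_0$ along $w_v$.

Identify $[M]$ with $[h]^{d/2}\times G_0$. For $v=(v_1,v_2)\in[h]^d$ and $i,j\in G_0$, write $\xi_{v,i}$ for $\xi_{(v_1,i)}$ and $\eta_{v,j}$ for $\eta_{(v_2,j)}$. The $M^2$ products to be computed are thus the $\langle\xi_{v,i},\eta_{v,j}\rangle$, one for each triple $(v,i,j)$.

Pad every input vector with zeros, and cut it into $|A|^2$ pieces of length $D'=\lceil D/|A|^2\rceil$, indexed by $(z,z')\in A^2$. For $p,p'\in G$ define two vectors of length $D'$:
$$X(p,p')=\sum_{v'\in[h]^d}\ \sum_{z,z'\in A}\omega^{\varphi_{v',z'}(p')-\varphi_{v',z}(p)}\ \xi_{v',\pi_{v'}(p)}(z,z'),$$
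$$X^*(p,p')=\sum_{v'\in[h]^d}\ \sum_{z,z'\in A}\omega^{\varphi_{v',z}(p)-\varphi_{v',z'}(p')}\ \eta_{v',\pi_{v'}(p')}(z,z').$$

Fix $(v,i,j)$, and restrict both functions to the $Q^2$ points $(p,p')=(i+sw_v,\ j+s'w_v)$ with $s,s'\in\mathbb Z_Q$. The restrictions have unique Fourier expansions
$$X=\sum_{z,z'\in\mathbb Z_Q}\alpha(z,z')\,\omega^{z's'-zs},\qquad X^*=\sum_{z,z'\in\mathbb Z_Q}\alpha^*(z,z')\,\omega^{zs-z's'}.$$
The coefficients $\alpha$ are linear in $\xi$, and the coefficients $\alpha^*$ are linear in $\eta$. Orthogonality of characters gives
$$Q^{-2}\sum_{s,s'}\langle X,X^*\rangle=\sum_{z,z'\in\mathbb Z_Q}\langle\alpha(z,z'),\alpha^*(z,z')\rangle. \tag{5}$$

By (4), each term of $X$ with $v'\ne v$ is a function of $s$ multiplied by $\omega^{bs'}$, for some $b\in B$. These terms contribute nothing to $\alpha(z,z')$ when $z'\in A$. In the terms with $v'=v$ we have $\pi_v(p)=i$. Consequently, for $z'\in A$,
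$$\alpha(z,z')=\begin{cases}\omega^{\varphi_{v,z'}(j)-\varphi_{v,z}(i)}\,\xi_{v,i}(z,z')&\text{if } z\in A,\\ 0&\text{if } z\in B.\end{cases}$$
Likewise, each term of $X^*$ with $v'\ne v$ is a function of $s'$ multiplied by $\omega^{bs}$, for some $b\in B$. So for $z\in A$,
$$\alpha^*(z,z')=\begin{cases}\omega^{\varphi_{v,z}(i)-\varphi_{v,z'}(j)}\,\eta_{v,j}(z,z')&\text{if } z'\in A,\\ 0&\text{if } z'\in B.\end{cases}$$

On the right side of (5), the terms indexed by $A\times B$ and $B\times A$ vanish, and those indexed by $A\times A$ add up to $\langle\xi_{v,i},\eta_{v,j}\rangle$. Thus
$$\langle\xi_{v,i},\eta_{v,j}\rangle=Q^{-2}\sum_{s,s'}\langle X,X^*\rangle-\sum_{z,z'\in B}\langle\alpha(z,z'),\alpha^*(z,z')\rangle .$$

The shared labels are the pairs $\mu=(p,p')\in G^2$, with $L_\mu\xi=Q^{-2}X(p,p')$ and $R_\mu\eta=X^*(p,p')$. Their number is $Q^{2d+4}=M^2Q^2/h^d$. For the private label of $(v,i,j)$, let $L_\mu\xi$ be the concatenation of the $-\alpha(z,z')$ over $B\times B$, and let $R_\mu\eta$ be the concatenation of the $\alpha^*(z,z')$. Their length is $|B|^2D'\le D/h^2+Q^2$ by Lemma 3.1. Every coordinate of every output is a linear combination of a constant number of input coordinates, which gives the time bound. □

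We apply the rule recursively, and count subproblems by their patterns of shared and private steps, as in [11]. Let
$$a=\Bigl\lceil\frac{\log n}{2\lambda}\Bigr\rceil,\qquad t=\Bigl\lceil\frac{\varepsilon\log n}{4q}\Bigr\rceil,\qquad \ell=a+t,\qquad N_0=M^\ell .$$
Then $\ell\le(\log n)/\lambda+2$. By (3) and $\lambda\ge2/\varepsilon$,
$$N_0=O(n^{\rho/4}),\qquad 2^\ell Q^{2t}=O(n^{1/\lambda+\varepsilon/2})=O(n^\varepsilon). \tag{6}$$

Cut each input list into blocks of $N_0$ vectors, padding the last block with zero vectors. Each list has $O(N/N_0)$ blocks. Index the vectors of a block by $[M]^\ell$. Applying $L_\mu$ along the first digit of the index, for each setting of the other digits, turns a block of the first list into a list indexed by $[M]^{\ell-1}$. Repeating this, a word of $m$ labels gives a list indexed by $[M]^{\ell-m}$. Blocks of the second list are treated in the same way with the maps $R_\mu$.

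We stop extending a word as soon as it contains $a$ private labels or $t$ shared labels, and then call it *terminal*. Terminal words have length less than $\ell$. Their patterns of shared and private positions form a prefix-free set, so there are at most $2^\ell$ patterns. By induction, a word with $m$ private labels gives vectors of length at most $n/h^{2m}+2Q^2$. This is always $O(n)$, and it is $O(1)$ when $m=a$.

The preprocessing has two parts. First, for each block we compute the lists for all terminal words and their prefixes. There are at most $2M^2$ labels by (3), so one block takes time
$$O\Bigl(n\sum_{m\le\ell}(2M^2)^mM^{\ell-m}\Bigr)=O(nN_0^3).$$
By (6), all the blocks together take time $O(nNN_0^2)=O(N^2n^{1-\rho/2})$.

Second, for each pair of blocks, one from each list, and each terminal word with $t$ shared labels, we tabulate all inner products between the two resulting lists. For one pair of blocks, the words with a given pattern of $t$ shared and $m$ private positions account for
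$$(M^2Q^2/h^d)^t\,(M^2)^m\,M^{2(\ell-t-m)}=N_0^2\,Q^{2t}/h^{dt}$$
entries. Each entry is computed directly in $O(n)$ time. Summing over patterns and pairs of blocks and using (6), this part takes time $O(N^2n^2/h^{dt})$. By (3),
$$h^{dt}\ge n^{\varepsilon d\lambda/(4q)}\ge n^{\varepsilon\rho\lambda^2/(64q^2)}.$$
The last exponent is at least an absolute constant times $\varepsilon\rho/(\log\log\rho)^2$. Since $\rho\ge2^{C/\varepsilon}$ with $C$ large, halving this constant absorbs the factor $n^2$.

To answer a query, we locate the two blocks and expand the inner product by Lemma 3.2, one pair of digits at a time, until a terminal word is reached. Each step has one private branch and $Q^2$ shared branches, so the expansion has at most $2^\ell Q^{2t}=O(n^\varepsilon)$ leaves. A leaf with $t$ shared labels is a table entry. A leaf with $a$ private labels is an inner product of two stored vectors of constant length. We have proved:

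THEOREM 3.1. *There are absolute constants $c,C>0$ with the following property. Fix $0<\varepsilon<1$ and $\rho\ge2^{C/\varepsilon}$. Two lists of $N\ge n^\rho$ vectors in $\{0,1\}^n$ can be preprocessed deterministically in time*
$$O\bigl(N^2/n^{c\varepsilon\rho/(\log\log\rho)^2}\bigr),$$
*after which the inner product of any vector of the first list with any vector of the second can be found in $O(n^\varepsilon)$ time.*

## 4. Intersections over Thick Sets.

Let $\Delta=\lceil n^\varepsilon\rceil$. With $c$ and $C$ as in Theorem 3.1, choose an integer $J$ such that
$$\frac{c\,\varepsilon^2}{(\log 2J)^2}\ge\frac3J,\qquad \varepsilon2^J\ge2^{C/\varepsilon}. \tag{7}$$
We can take $J=O(\varepsilon^{-2}\log^2(2/\varepsilon))$. Put $g=4^J$, and let $Y$ be $(g,\Delta)$-thick. For each $j\le2J$, divide the positions $1,\dots,g$ into consecutive *segments* of length $2^j$.

The next lemma shows that, near any one of its tuples, $Y$ is not far from a product set at some scale.

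LEMMA 4.1. *For every $y\in Y$ there is a segment $Z$ of length $2r$, with $2^J\le r<4^J$, whose halves $Z_1,Z_2$ satisfy*
$$f_Z(y)\le n^{2r/J}f_{Z_1}(y)f_{Z_2}(y).$$

PROOF. Let $P_j$ be the product of $f_Z(y)$ over all segments of length $2^j$. If the lemma fails, then $P_{j+1}>n^{g/J}P_j$ for $J\le j<2J$. Hence $f_{[g]}(y)=P_{2J}>n^gP_J\ge n^g$, contrary to (2). □

We compute the fibers of all segments by sorting, and choose such a segment $Z$ for each $y$. We then group the tuples into *classes*, according to the chosen $Z$, the $Z$-fiber $\Phi$ containing the tuple, and the two integers
$$e_1=\lfloor\log f_{Z_1}(y)\rfloor,\qquad e_2=\lfloor\log f_{Z_2}(y)\rfloor .$$
Grouping by approximate fiber sizes is a standard device; see [2].

Consider one class. A tuple in the class is determined by its restriction to $Z_1$, which we call its *row*, and its restriction to $Z_2$, which we call its *column*. Let $N_1$ and $N_2$ be the numbers of rows and columns that occur in the class, and put $N=\Delta^r$.

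The row of $y$ is common to exactly $f_{Z_2}(y)$ tuples of $\Phi$. This number is at least $2^{e_2}$, and it is at least $N$ by (2). A similar statement holds for columns. With Lemma 4.1, we obtain
$$N_1,N_2\le\frac{|\Phi|}{N},\qquad N_1N_2\le\frac{|\Phi|^2}{2^{e_1+e_2}}\le4n^{2r/J}|\Phi| .$$
Also $N^2\le|\Phi|$ by (2). It follows that
$$\lceil N_1/N\rceil\,\lceil N_2/N\rceil\,N^2\le(N_1+N)(N_2+N)\le7n^{2r/J}|\Phi|. \tag{8}$$

Fix a range $I$. To the row of $y$ assign the characteristic vector of $\bigcap_{i\notin Z_2}\Gamma(y_i)$. This is well defined, since the coordinates outside $Z$ are constant on $\Phi$. To the column of $y$ assign the characteristic vector of $I\cap\bigcap_{i\in Z_2}\Gamma(y_i)$. The inner product of the two vectors is $|\Gamma(y)\cap I|$. Apart from the restriction to $I$, which is applied when a vector is read, all the vectors for the class are computed in time $O((N_1+N_2)kn)=O(k|\Phi|)$.

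Divide the rows and the columns into groups of $N$, padding with zero vectors. For every range and every pair of groups, build the data structure of Theorem 3.1 with $\rho=\varepsilon r$. The theorem applies because $N\ge n^{\varepsilon r}$ and $\varepsilon r\ge2^{C/\varepsilon}$. Only $J$ values of $\rho$ occur, so the implied constants depend on $\varepsilon$ alone.

We have $\log\log\rho\le\log2J$ and $r\ge J$. By (7), each of these structures is therefore built in time
$$O(N^2/n^{3r/J})=O(N^2/n^{1+2r/J}).$$
There are fewer than $2n$ ranges, so by (8) all the structures of the class take $O(|\Phi|)$ time. This is the step that needs the large saving in Theorem 3.1.

Each pair $(Z,\Phi)$ gives $O((g\log n)^2)$ classes. There are fewer than $2g$ segments, and the fibers of each segment partition $Y$. The whole construction thus takes $\tilde O(|Y|)$ time. With each tuple we store its class, row, and column, so that a counting query is a single inner-product query.

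THEOREM 4.1. *For every fixed $0<\varepsilon<1$ there is a constant $g=2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$ such that $(g,\lceil n^\varepsilon\rceil)$ is admissible.*

If $g$ may grow with $n$, Section 3 is not needed. We can use instead the missing-pattern argument from Grolmusz's multiparty communication protocol [10]. Let $b=\lfloor\log n\rfloor+1$ and $g=b(b+1)$, and let $Y$ be $(g,2)$-thick. Partition $[g]$ into sets $Z_0,\dots,Z_b$ of size $b$. By (2), every $Z_i$-fiber has more than $n$ members.

Given $y$, let $C_i=\bigcap_{j\in Z_i}\Gamma(y_j)$ for $1\le i\le b$, and let $C_0$ be the intersection of the $\Gamma(y_j)$ over all remaining positions. Put $U_0=[n]$, and let $U_i$ be the smaller of $U_{i-1}\cap C_i$ and $U_{i-1}\setminus C_i$, taking the first in case of a tie. Then $U_b$ is empty. Define
$$E_i=C_0\cap U_{i-1}\cap C_{i+1}\cap\dots\cap C_b,\qquad F_i=C_0\cap U_i\cap C_{i+1}\cap\dots\cap C_b .$$
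We have $F_0=\Gamma(y)$, $F_b=\emptyset$, and $F_{i-1}=E_i\cap C_i$. Depending on the $i$th choice, either $F_{i-1}=F_i$, or $E_i$ is the disjoint union of $F_{i-1}$ and $F_i$. Hence $|\Gamma(y)\cap I|$ can be computed in $O(b)$ steps from the sequence of choices and the numbers $|E_i\cap I|$.

The sequence of choices is constant on each $Z_0$-fiber, and the set $E_i$ is constant on each $Z_i$-fiber. We compute the choices once per $Z_0$-fiber, and the numbers $|E_i\cap I|$ for all ranges once per $Z_i$-fiber. This takes $\tilde O(n)$ time per fiber, and therefore $\tilde O(|Y|)$ time in all.

THEOREM 4.2. *If $b=\lfloor\log n\rfloor+1$, then $(b(b+1),2)$ is admissible.*

## 5. Listing Cliques.

In this section and the next, $(g,\Delta)$ is either of the two admissible pairs just obtained. In both cases $g\ge4$ and $\Delta\le n$. Let $H$ be a graph on a subset of $[n]$, and let $K_k$ be the set of its $k$-cliques, written as increasing tuples. An *extension* is a pair $(y,u)$ with $y\in K_k$ and $u\in\Gamma(y)$. Each $(k+1)$-clique comes from exactly $k+1$ extensions.

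LEMMA 5.1. *Let $g\le k\le\log^{O(1)}n$. Given $K_k$, the extensions can be generated without repetition so that, at every moment, the time spent is $\tilde O(\Delta(|K_k|+j))$, where $j$ is the number generated so far.*

PROOF. By deleting each vertex in turn from each $k$-clique and sorting, we obtain the list $\Gamma(y')$ for every $(k-1)$-clique $y'$ for which it is nonempty. These lists have total length $k|K_k|$.

A *line* is an $\{i\}$-fiber of $K_k$, with $i\le g$. It is specified by $i$ and by the $(k-1)$-clique $y'$ that its members have in common. Start with $Y=K_k$. As long as some line contains at least one but fewer than $\Delta$ tuples of $Y$, we process these tuples and remove them from $Y$. To process $y$, we scan $\Gamma(y')$ and keep the neighbors of $y_i$; these form $\Gamma(y)$. A counter for each line lets us find the lines to be processed in $\tilde O(|K_k|)$ total time. No line is processed twice, so the scans take time
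$$O\Bigl(\Delta g\sum_{y'}|\Gamma(y')|\Bigr)=O(\Delta gk|K_k|).$$

The set $Y$ that remains is $(g,\Delta)$-thick, and we build a counting structure for it. For each $y\in Y$ we search the binary tree of ranges depth first, entering only those ranges that meet $\Gamma(y)$. This takes one query for $y$, and $O(\log n)$ further queries for each extension found. □

LEMMA 5.2. *Let $H$ have $s$ cliques, and let $T$ be a given bound with $\log T\le\log^{O(1)}n$. In time $\tilde O(\Delta\min(s,T)+n^g)$ one can list all the cliques if $s\le T$, and report that $s>T$ otherwise.*

PROOF. Find the cliques with at most $g$ vertices by exhaustive search. Then, for $k=g,g+1,\dots$, obtain $K_{k+1}$ from $K_k$ by Lemma 5.1, until an empty set is reached. Stop and report $s>T$ as soon as one of the following happens:

1. The completed lists contain more than $T$ cliques in all.
2. The current stage has generated more than $(k+1)T$ extensions.
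3. A clique with more than $\log T$ vertices is found.

Each event implies $s>T$. There are at most $\log T$ stages. Each starts from at most $\min(s,T)$ cliques, and generates at most $(k+1)\min(s,T)+1$ extensions. □

Lemma 5.1 is also of interest for a single value of $k$. Using Theorem 4.1 with $\varepsilon/2$ to absorb the logarithmic factors, we obtain:

THEOREM 5.1. *For every $\varepsilon>0$ there is a constant $g$ such that the following holds for each fixed $k\ge g$. Given a graph on $n$ vertices and the list $K_k$ of all its $k$-cliques, the list $K_{k+1}$ can be computed deterministically in time $O(n^2+n^\varepsilon(|K_k|+|K_{k+1}|))$.*

## 6. Traversing the Solution Tree.

Listing all the cliques at once could take exponential space, and would give no bound on the delay. We therefore traverse the solution tree in pieces of size at most $T=n^{g+2}$. (For a general reduction from enumeration to listing, see [4]. Here we must also preserve the order of the traversal.)

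By Lemmas 2.1 and 5.2, we can either build the tree $\tau(x,l)$, or learn that it has more than $T$ nodes, in time
$$\tilde O(\Delta\min(|\tau(x,l)|,T)+n^g).$$
We call this a *test*. A failed test is expensive, and we cannot afford one at every node that has many descendants. The following procedure avoids this by passing along an entire path after each failure. It traverses all descendants of $x$, and it is first called on the empty solution.

**procedure** *visit*$(x)$:

1. Test $\tau(x,n)$. If it has at most $T$ nodes, traverse it and return.
2. Otherwise, use binary search to find the largest $l$ with $|\tau(x,l)|\le T$, and build $\tau=\tau(x,l)$.
3. Let $\pi$ consist of the nodes of $\tau$ that have more than $|\tau|/2$ descendants in $\tau$. These nodes form a path starting at $x$.
4. Find all children, in the full solution tree, of the nodes of $\pi$. Traverse $\pi$ and these children depth first, calling *visit*$(x')$ at each child $x'$ that is not on $\pi$.

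Nodes are reported by the parity rule of Section 2, with depth measured in the full tree. Each report produces a *record* listing the at most three moves made since the preceding report.

A call that reaches step 2 is a *splitting call*. In such a call $|\tau|>T/2$, by (1). A node of depth $j$ has at most $n-j$ children, so a splitting call makes at most $n^2$ recursive calls. Their arguments can be found directly in $O(n^4)$ time. Apart from its recursive calls, any call thus takes $\tilde O(\Delta T)$ time.

LEMMA 6.1. *If $x$ has $s$ descendants, then visit$(x)$ produces $s$ records and takes $\tilde O(\Delta s+n^g)$ time.*

PROOF. Each descendant is reported once. The time bound is clear if $s\le T$, so assume that $s>T$. The splitting calls then form a tree.

Consider a splitting call that has at most one child in this tree. Assign to it those nodes of its set $\tau$ that are not descendants of the argument $x'$ of that child, or all of $\tau$ if it has no child. Since $x'$ is not on $\pi$, it has at most $|\tau|/2$ descendants in $\tau$. (It has none if $x'\notin\tau$.) So more than $T/4$ nodes are assigned to the call.

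No node is assigned twice. Indeed, unrelated calls work on disjoint subtrees, and all splitting calls below the given one work among the descendants of $x'$. Hence at most $4s/T$ splitting calls have at most one child. A tree has fewer branching nodes than leaves, so there are at most $8s/T$ splitting calls in all. Their own work takes $\tilde O(\Delta s)$ time.

There are at most $8sn^2/T$ other calls. They work on disjoint subtrees, and each takes $\tilde O(\Delta s'+n^g)$ time on a subtree of size $s'$. Since $n^2n^g=T$, their total is also $\tilde O(\Delta s)$. □

LEMMA 6.2. *Any period of the execution during which $j$ records are produced lasts $\tilde O(\Delta(j+n^{g+3}))$ steps.*

PROOF. The recursion has depth at most $n+1$. A call that overlaps the period without being contained in it is active at one of its two ends, so there are at most $2(n+1)$ such calls. Their own work takes $\tilde O(n\Delta T)$ time.

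All other work in the period belongs to maximal calls contained in the period. Each of these is either the initial call or is made by one of the calls just counted, so there are $O(n^3)$ of them. Their subtrees have total size at most $j$. By Lemma 6.1 they take $\tilde O(\Delta j+n^{g+3})$ time. □

We finish with the usual device of an output queue [13]. Let $W=n^{g+3}$. By Lemma 6.2, there is a number $\theta=\tilde O(\Delta)$ such that any $\theta j$ consecutive steps of the traversal produce at least $j-W$ records. Records are placed in a queue of capacity $W+1$.

During preprocessing we run the traversal until the queue is full or the traversal ends. This takes $O(\theta W)$ time. After that we proceed in rounds. Each round outputs the first record in the queue and then resumes the traversal for $\theta$ steps, stopping early if the queue becomes full or the traversal ends.

Suppose that the traversal is unfinished at the end of some round, and that $j$ rounds have passed since the queue was last full. Each of these rounds used all its $\theta$ steps. Together they removed $j$ records and added at least $j-W$, so the queue still holds a record. Thus every round outputs a solution until all have been output, and the delay is $O(\theta)$.

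A test uses $\tilde O(\Delta T)$ space, the recursion has depth at most $n+1$, and the queue uses $O(W)$ space. The space and the preprocessing time are therefore $n^{O(g)}$. We now substitute the pair from Theorem 4.1, taken with $\varepsilon/2$, and the pair from Theorem 4.2.

THEOREM 6.1. *Fix $0<\varepsilon<1$. The solutions of a 2-SAT instance on $n$ variables, put in acyclic form, can be enumerated deterministically with worst-case delay $O(n^\varepsilon)$. Each solution after the first is given by at most three changed bits. The preprocessing time and the space are $O(n^\kappa)$, where $\kappa=2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$.*

THEOREM 6.2. *The same enumeration can be performed deterministically with worst-case delay $\log^{O(1)}n$, using $n^{O(\log^2n)}$ preprocessing time and space.*

## 7. Applications to Stable Matching and Independent Sets.

The stable matchings of a roommates instance with $w$ people and strict preferences are described by a 2-SAT instance that can be found in polynomial time (see [8, Section 9]). It has $O(w^2)$ variables $x_{ij}$. The variable $x_{ij}$ is true when person $i$ has no partner among the first $j$ entries of his or her preference list.

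When we put this instance in acyclic form, we record for each $x_{ij}$ the literal that replaces it. Its value in the current solution can then be read in constant time. For fixed $i$ the values $x_{ij}$ are nonincreasing in $j$, so the partner of $i$ can be found by binary search. Theorem 6.1, applied with $\varepsilon/2$, gives:

THEOREM 7.1. *For every fixed $\varepsilon>0$, the stable matchings of a roommates instance with $w$ people and strict preferences can be enumerated with delay $O(w^\varepsilon)$, using polynomial preprocessing time and space. The current matching is represented by a bit array from which the partner of any person can be found in $O(\log w)$ time.*

An implicit representation is needed here, since writing a matching in full can take $\Omega(w)$ time.

The independent sets of a graph are the solutions of the instance with a clause $\overline{x_i}\vee\overline{x_j}$ for each edge. This instance is already acyclic, so no variables are merged. Complementing the graph gives the cliques, and complementing the solutions gives the vertex covers.

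THEOREM 7.2. *For every fixed $\varepsilon>0$, all independent sets of a graph on $n$ vertices can be enumerated with delay $O(n^\varepsilon)$, using polynomial preprocessing time and space. Each set is obtained from the preceding one by at most three insertions and deletions. The same holds for all cliques and for all vertex covers.*

## 8. Conclusion and Open Problems.

With polynomial preprocessing, no positive power of $n$ is needed in the delay of 2-SAT enumeration. The reason is that many solutions can share the work of finding their neighbors. Where direct computation is expensive the cliques form a thick set, and a thick set has enough product structure for Theorem 3.1 to apply.

We do not know whether polylogarithmic delay is possible with polynomial preprocessing, or constant delay with quasi-polynomial preprocessing. We also do not know whether the exponent $\kappa$ in Theorem 6.1 can be reduced to a polynomial in $1/\varepsilon$. Feder's bound remains better on instances of very small degree or width. It would be interesting to replace $n$ in our delay by either of these parameters.

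In Theorem 3.1, the factor $(\log\log\rho)^2$ comes from the size of the modulus in Lemma 3.1. Removing it would give query time $O(n^\varepsilon)$ with preprocessing time $O(N^{2-\gamma})$ for $N=n^\rho$, where $\gamma>0$ does not depend on the large constant $\rho$.
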